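# Age of Information in an Idealized CSMA Environment with General Timers: Exact Formula, Optimal Back-off Law and Gap to Centralized Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ permanently contending links that share one channel through idealized, collision-free Carrier Sense Multiple Access (CSMA). Maatouk, Assaad and Ephremides computed the average age of this network for exponential back-off and transmission times and Poisson arrivals. We compute it for arbitrary i.i.d. back-off and transmission times of finite variance and stationary arrivals. We then prove that, for given mean back-off times, constant timers with independent uniform initial phases minimize the age of all links at once, in the stochastic order.

Next, we compare with the best centralized scheduler that never interrupts a transmission and does not observe arrivals, the latter being no restriction when packets are generated at will. With negligible back-off overhead, constant timers tuned by a convex program achieve a weighted average age within a factor $3/2$ of this benchmark for exponential transmission times of arbitrary rates. Exponential timers can lose a factor arbitrarily close to $2$. For all transmission laws of finite variance, if packets are not replaced during transmission, the factor is at most $\sqrt3$, and no choice of back-off laws guarantees less than $\sqrt2$.

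## I. Introduction

The Age of Information (**AoI**) [2] measures how old a monitor's knowledge of a source is. When several sources share a channel, their ages depend on how often and how regularly each is served. For centralized scheduling of unit-length packets, performance guarantees were given in [3]. Unequal transmission times are harder, because one long transmission ages every link. For deterministic lengths, a 3-approximation for the closely related data broadcast problem was found in [4]. For random lengths and Poisson arrivals, a 3-competitive centralized policy was given in [5]. In [6], a randomized policy has a ratio in $[1,3)$ in a model where long updates may be interrupted. Cyclic schedulers for heterogeneous sources were designed in [7].

Among distributed schemes, Carrier Sense Multiple Access (**CSMA**) is the most widely deployed. The closest work to ours is [1]. Its main theorem gives the average age of $N$ CSMA links when all timers are exponential, and leads to a convex program for the back-off rates. It is also observed there that optimized CSMA can be worse than Round Robin, and better distributed schemes are called for. Later work treated generate-at-will sources and sleep modes [8], age-dependent back-off rates [9], finite buffers with collisions [10], and symmetric slotted networks with age thresholds [11]. The best worst-case guarantee we know of in this literature is that of Fresh-CSMA [12]. It is a factor 2, for unit-length packets generated at will and negligible back-off overhead, and it uses timers that depend on the current ages.

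In this paper, we keep the idealized CSMA mechanism of [1], with timers that ignore the ages, and free its distributions. Theorem 1 extends the formula of [1] to all back-off and transmission laws of finite variance. Theorem 2 identifies the optimal back-off law. Theorem 3 compares the tuned protocol with every non-interrupting centralized scheduler that does not observe arrivals. As the back-off overhead vanishes, the ratio is at most:

- $3/2$ for exponential transmission times, the model of [1];
- $(1+\sqrt5)/2$ when their coefficients of variation are at most one;
- $\sqrt3$ for all laws of finite variance, if packets are not replaced during transmission.

These bounds hold for any number of links, any weights and any mean transmission times. They increase by one against schedulers that know the arrivals. In the model of [5] with finite variances, this gives $1+\sqrt3<3$. For the unit-length packets of [12] we obtain $5/4$.

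Several ingredients have earlier origins. The insensitivity of CSMA *throughput* to the timer laws is known [13]. Deterministic back-off was proposed for collision avoidance in [14], and back-off counters serve as a virtual clock in [15]. Theorem 2 is in the spirit of Hajek's result on regular sequences [16] and of the single-queue results in [17]. Part (c) of Lemma 1 adapts the scheduling inequalities of [18], [19].

Section II describes the model and Section III contains the analysis. Section IV evaluates the formulas on examples, and Section V concludes. The longer proofs are in the appendices.

## II. System Model

We consider $N\ge2$ links, of which at most one transmits at a time. The channel holding times $S_{k,1},S_{k,2},\dots$ of link $k$ are i.i.d. copies of a positive variable $S_k$ with mean $m_k$, variance $\sigma_k^2$ and second moment $s_k<\infty$.

After each of its transmissions, link $k$ draws a back-off time. This is an independent copy of a positive variable $X_k$ with mean $1/R_k$ and finite variance. Timers run only while the channel is idle, and a link transmits when its timer expires. The links are uncoordinated: their first timers are independent, with the stationary densities $R_kP(X_k>x)$. As in [1], sensing is instantaneous and there are no hidden nodes. Since the first timers have densities, collisions have probability zero.

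Let $a_k(t)$ be the age of the freshest packet that has arrived at transmitter $k$. We assume that its law does not depend on $t$ and has mean $\alpha_k<\infty$. Thus $\alpha_k=1/\lambda_k$ for Poisson arrivals of rate $\lambda_k$, and $\alpha_k=0$ for generation at will. Arrivals, timers and holding times are independent. As in [1], a link with no new packet resends its last one. We treat two conventions:

- $\delta=0$: the delivered packet is the freshest one at the *end* of the transmission. With exponential holding times, this is the preemptive model of [1].
- $\delta=1$: the delivered packet is the freshest one at the *start* of the transmission.

Let $\theta_k(t)$ be the end ($\delta=0$) or the start ($\delta=1$) of the last transmission of link $k$ completed by time $t$, with $\theta_k(t)=0$ if there is none. The age at the monitor is
$$\Delta_k(t)=B_k(t)+a_k(\theta_k(t)),\qquad B_k(t)=t-\theta_k(t).\tag{1}$$
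Given weights $w_k>0$ with sum $W$, the goal is to minimize
$$J=\liminf_{\tau\to\infty}\frac1\tau\sum_kw_k\int_0^\tau E\Delta_k(t)\,dt .$$
The total average age of [1] is the case $w_k=1$.

Our benchmark is a centralized *scheduler*. Whenever the channel is free, it may wait or start any link, using the whole past. It cannot interrupt a transmission, and each holding time is independent of everything known when it starts. A scheduler is *arrival-blind* if its decisions and the holding times are jointly independent of the arrivals.

Let $J^*$ be the infimum of $J$ over arrival-blind schedulers. Let $J^{**}$ be the infimum over all schedulers, even those that know the arrivals in advance. With generation at will, $J^*=J^{**}$, and all age-aware policies are included.

## III. Theoretical Analysis

### A. Preliminaries on the idle clock

The finite Markov chain used in [1] is not available for general laws. We use instead a clock that advances only while the channel is idle. On this clock, the timer expiries of the links are independent stationary renewal processes. Let $N_k(x)$ count the expiries of link $k$ in an interval of length $x$, so that $EN_k(x)=R_kx$. Put
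$$V_k(x)=\operatorname{Var}N_k(x),\qquad C=1+\sum_kR_km_k,\qquad f_k=\frac{R_k}{C}.$$
With all ingredients independent, define
$$Y_i=X_i+S_i+\sum_{k\ne i}\sum_{j=1}^{N_k(X_i)}S_{k,j}.\tag{2}$$
Since $EN_k(x)^2=O(1+x^2)$, we have $EY_i^2<\infty$.

**Proposition 1.** *Let $S_i'$ be a copy of $S_i$ independent of $Y_i$. If $h\ge0$ is bounded and measurable, or if $h(x)=x$, then*
$$\lim_{\tau\to\infty}\frac1\tau\int_0^\tau Eh(B_i(t))\,dt=f_i\,E\int_0^{Y_i}h(\delta S_i'+y)\,dy .$$

*Proof.* Let $Y_{i,n}$ be the time between deliveries $n$ and $n+1$ of link $i$. On the idle clock, the other links are stationary and independent of link $i$. Moving the origin to an expiry of link $i$ therefore preserves their law. Hence $(S_{i,n},Y_{i,n})_{n\ge1}$ is stationary, and each term is distributed as $(S_i',Y_i)$.

The rewards $\xi_n=\int_0^{Y_{i,n}}h(\delta S_{i,n}+y)\,dy$ are stationary and integrable. By Birkhoff's theorem, their averages converge almost surely and in $L^1$ to a possibly random limit $\xi$ with $E\xi=E\xi_1$.

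By the strong law applied to each link, idle time $x$ corresponds to real time $Cx+o(x)$. So delivery $n$ occurs at time $n/f_i+o(n)$, and $\tau^{-1}\int_0^\tau h(B_i)\to f_i\xi$ almost surely. This suffices for bounded $h$.

For $h(x)=x$, let $D_0$ be the first delivery time, which is integrable, and let $n_\tau=\lceil2\tau/m_i\rceil$. As $B_i(t)\le t$,
$$\frac1\tau\int_0^\tau B_i\le\frac{D_0}2+\frac1\tau\sum_{n\le n_\tau}\xi_n+\tau\,\mathbf 1\Big\{\sum_{n\le n_\tau}S_{i,n}<\tau\Big\}.$$
The last event has exponentially small probability, by Chernoff's bound for nonnegative summands. The right side is thus uniformly integrable, and the expectations converge. ∎

### B. Average age calculation

**Theorem 1.** *In the CSMA network of Section II, the average age of link $i$ is*
$$\overline\Delta_i=\alpha_i+\delta m_i+\frac1{2f_i}+\frac12\sum_kf_k\sigma_k^2+\frac{f_i}2\Big[(C-R_im_i)^2\operatorname{Var}X_i+\sum_{k\ne i}m_k^2\,EV_k(X_i)\Big].\tag{3}$$

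*Proof.* The arrivals are independent of $\theta_i(t)$, so $Ea_i(\theta_i(t))=\alpha_i$. From (2),
$$E[Y_i\mid X_i]=m_i+(C-R_im_i)X_i,$$
$$\operatorname{Var}(Y_i\mid X_i)=\sigma_i^2+\sum_{k\ne i}\big(R_kX_i\sigma_k^2+m_k^2V_k(X_i)\big).$$
In particular $EY_i=1/f_i$. Proposition 1 gives $\overline\Delta_i=\alpha_i+\delta m_i+\frac1{2f_i}+\frac{f_i}2\operatorname{Var}Y_i$, and the law of total variance yields (3). ∎

**Remark 1.** For exponential timers, $\operatorname{Var}X_i=R_i^{-2}$ and $V_k(x)=R_kx$, so
$$\overline\Delta_i=\alpha_i+(\delta-1)m_i+\frac1{f_i}+\frac12\sum_kf_ks_k.\tag{4}$$
Taking $\delta=0$, $\alpha_i=1/\lambda_i$, $m_k=1/H_k$ and $s_k=2/H_k^2$, and summing over $i$, recovers Theorem 2 of [1].

We speak of *constant timers* when $X_k=1/R_k$ for all $k$. The first timers are then uniform. The count $N_k(x)$ takes only the values $\lfloor R_kx\rfloor$ and $\lceil R_kx\rceil$. Writing $\{x\}$ for the fractional part and $\varphi(x)=\{x\}(1-\{x\})$, formula (3) becomes
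$$\overline\Delta_i=\alpha_i+\delta m_i+\frac12\Big[\frac1{f_i}+\sum_kf_k\sigma_k^2+f_i\sum_{k\ne i}m_k^2\,\varphi\Big(\frac{f_k}{f_i}\Big)\Big].\tag{5}$$

### C. Contention resolution

In [1], sensing delay is accounted for by a cap $R_k\le R_{UB}$, under which collisions are neglected. We adopt the same model and quantify the cost of the cap in Proposition 2. With actual mini-slots, a link using a constant timer would have to redraw its phase after a collision, as in [14]. We do not analyze that mechanism.

### D. Average age minimization

We first optimize the back-off laws, and then their means.

**Theorem 2.** *Fix $R_1,\dots,R_N$. Among all back-off laws of Section II with these rates, constant timers minimize $\overline\Delta_i$ for every link $i$. They also minimize $\lim_{\tau\to\infty}\frac1\tau\int_0^\tau P(\Delta_i(t)>x)\,dt$ for every $i$ and every $x$.*

*Proof.* By (1) and Proposition 1, the long-run law of $\Delta_i$ is that of $\tilde Y_i+\delta S_i'+a_i(0)$. The three terms are independent, and $P(\tilde Y_i>x)=f_iE(Y_i-x)^+$ for $x\ge0$. Since $f_i$ is fixed, it suffices to show that constant timers minimize $E(Y_i-x)^+$.

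For real $y\ge0$ and integers $n_k\ge0$, $k\ne i$, let
$$K(y,\mathbf n)=E\Big(y+S_i+\sum_{k\ne i}\sum_{j\le n_k}S_{k,j}-x\Big)^+ .$$
The positive part is convex and the summands are nonnegative. Hence $K$ has the following property: an increment of $K$ in any one coordinate is nondecreasing in all coordinates.

Extend $K$ to real $\mathbf n$ by linear interpolation, one coordinate at a time. Each interpolation preserves the property. Indeed, increments in the other coordinates are interpolations of nondecreasing sequences, and increments in the interpolated coordinate are integrals of the unit increments.

It follows that $K$ is convex in each coordinate. Moreover, $\kappa(y)=K(y,(R_ky)_{k\ne i})$ is convex. To see this, note that $\kappa$ is continuous and that, for $v>0$, the difference $\kappa(y+v)-\kappa(y)$ telescopes into one-coordinate increments, each nondecreasing in $y$.

Given $X_i$, the counts $N_k(X_i)$ are independent with means $R_kX_i$. Applying Jensen's inequality to each count and then to $X_i$ gives
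$$E(Y_i-x)^+\ge E\kappa(X_i)\ge\kappa(1/R_i).$$
For constant timers both steps are equalities, because $X_i$ is constant and each count is supported on two adjacent integers. ∎

Since $\varphi(x)\le x$, formula (5) gives $J\le\sum_kw_k(\alpha_k+\delta m_k)+\frac12\Phi(\mathbf f)$ for constant timers, where
$$\Phi(\mathbf f)=\sum_k\Big[\frac{w_k}{f_k}+(Ws_k-w_km_k^2)f_k\Big].$$
We tune the timers by the convex program
$$\text{minimize }\Phi(\mathbf f)\quad\text{subject to}\quad\sum_km_kf_k\le1,\quad\mathbf f>0.\tag{6}$$
By the KKT conditions, its solution is
$$f_k^*=\sqrt{\frac{w_k}{Ws_k-w_km_k^2+\mu m_k}},$$
where $\mu\ge0$ is the smallest value that makes $\mathbf f^*$ feasible. Set
$$J^\circ=\sum_kw_k(\alpha_k+\delta m_k)+\tfrac12\Phi(\mathbf f^*).$$

**Proposition 2.** *Let $\eta=\max_kf_k^*/R_{UB}$, so that $\eta\le1/(R_{UB}\min_km_k)$. Constant timers with rates*
$$R_k=\frac{f_k^*}{1+\eta-\sum_jm_jf_j^*}$$
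*respect the cap and achieve $J\le(1+\eta)J^\circ$.*

*Proof.* The denominator is at least $\eta$, so $R_k\le R_{UB}$. Substitution gives $f_k=f_k^*/(1+\eta)$, whence $\Phi(\mathbf f)\le(1+\eta)\Phi(\mathbf f^*)$. ∎

**Remark 2.** As in [1], the tuning does not involve the arrivals. Each link stores one number and needs no knowledge of any age.

### E. Comparison with centralized scheduling

For a scheduler, let $\mathcal A=\liminf_{\tau\to\infty}\frac2\tau\sum_iw_i\int_0^\tau EB_i(t)\,dt$. Write $\Gamma_k(u)=E[((S_k-u)^+)^2]$. The next lemma measures the harm that long transmissions do under any scheduler.

**Lemma 1.** *For every scheduler with $\mathcal A<\infty$, there are rates $\nu_k\ge0$ with $\sum_k\nu_km_k\le1$ and numbers $A_i$ with $\sum_iw_iA_i=\mathcal A$ such that the following hold.*

*(a) If $\delta=0$, then for all $T\ge0$ and $0\le u\le T+m_i$,*
$$A_i\ge2u-\nu_i(u^2-\sigma_i^2)+\sum_{k\ne i}\nu_k\Gamma_k(T).$$

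*(b) If $\delta=1$, then for all $u\ge0$,*
$$A_i\ge2m_i+2u-\nu_iu^2+\sum_k\nu_k\Gamma_k(u).$$

*(c) If $\delta=1$ and $Q=\sum_k\nu_ks_k$, then for every set $I$ of links,*
$$\sum_{i\in I}m_i(A_i-m_i-Q)\ge\Big(\sum_{i\in I}m_i\Big)^2.$$

*Proof.* See Appendix A. ∎

Take $T=u$, drop the nonnegative terms involving $\Gamma_k$ and $\sigma_i$, and maximize over $u$. This shows that
$$\nu_i>0,\qquad A_i\ge2\delta m_i+1/\nu_i.\tag{7}$$

**Theorem 3.** *For all $N\ge2$, all weights and all mean holding times,*
$$J^\circ\le r\,J^*\qquad\text{and}\qquad J^\circ\le(1+r)\,J^{**}$$
*in each of the following cases:*

1. *$r=3/2$, if all holding times are exponential and $\delta\in\{0,1\}$;*
2. *$r=(1+\sqrt5)/2$, if $\sigma_k\le m_k$ for all $k$ and $\delta\in\{0,1\}$;*
3. *$r=\sqrt3$, for arbitrary holding times of finite variance, if $\delta=1$.*

*The protocol of Proposition 2 achieves these ratios up to the factor $1+\eta$.*

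*Proof.* Appendix B (cases 1 and 2) and Appendix C (case 3) show that every scheduler satisfies
$$\Phi(\mathbf f^*)+2\delta\sum_iw_im_i\le r\mathcal A.\tag{8}$$
Hence $J^\circ\le\sum_iw_i\alpha_i+r\mathcal A/2$. An arrival-blind scheduler has $J=\sum_iw_i\alpha_i+\mathcal A/2$ by (1), which gives the first bound. Under any scheduler, $\Delta_i(t)\ge\max(a_i(t),B_i(t))$. So $J\ge\max(\sum_iw_i\alpha_i,\mathcal A/2)$, which gives the second. ∎

The gap is smaller in less heterogeneous networks.

**Proposition 3.** *Let $\delta\in\{0,1\}$.*

*(a) If all holding times equal the same constant, then $J^\circ\le\frac54J^*$.*

*(b) Let $N\to\infty$, with all $w_k,m_k,s_k$ in a fixed compact subset of $(0,\infty)$ and the $\alpha_k$ bounded. Then $J^\circ\le(1+O(1/N))J^*$, whereas exponential timers give $J\ge(2-O(1/N))J^*$ for all rates.*

*Proof.* Let $b=\sum_k\sqrt{w_km_k}$. By (7) and Cauchy–Schwarz, we get the familiar square-root bound (cf. [3], [6])
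$$J^*\ge\sum_kw_k(\alpha_k+\delta m_k)+b^2/2 .$$
Evaluate $\Phi$ at the feasible point $f_k=\sqrt{w_k/m_k}/b$.

In (a), with $\rho_k=m_kf_k$, the value is $b^2\big(1+\sum_k\rho_k^2(1-\rho_k)\big)\le\frac54b^2$.

In (b), the value is $b^2+O(N)$, and $b^2$ is of order $N^2$. This proves the first claim. CSMA is itself an arrival-blind scheduler, so letting $\eta\to0$ gives $J^*\le J^\circ\le b^2/2+O(N)$. For exponential timers, (4) and Cauchy–Schwarz give $J\ge b^2-O(N)$. ∎

In general, a constant loss cannot be avoided.

**Proposition 4.** *Let $\delta\in\{0,1\}$ and $\varepsilon>0$. There is a network with equal weights and generation at will in which every choice of back-off laws and rates gives $J\ge(\sqrt2-\varepsilon)J^*$.*

*Proof.* Give every link the weight $w=1/(2n^2)$. Take a set $\mathcal H$ of $2n^2$ links with gamma holding times of mean $n^{-3}$ and variance $w/2$. Take also a set $\mathcal L$ of $n$ links with holding time $1$.

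Consider the scheduler that serves all of $\mathcal H$, then the next link of $\mathcal L$ in cyclic order, and repeats. A round has mean $1+2/n$ and variance $1/2$. By the renewal-reward theorem, twice the average age is $3/2+o(1)$ on $\mathcal H$ and $n+O(1)$ on $\mathcal L$. Thus $2J^*\le2+o(1)$ as $n\to\infty$.

For CSMA, Theorem 2, formula (5) and $W\ge1$ give
$$2J\ge\sum_{i\in\mathcal H}w\Big(\frac1{f_i}+\frac{f_i}2\Big)+\sum_{k\in\mathcal L}\Big[\frac w{f_k}+\sum_{i\in\mathcal H}wf_i\,\varphi\Big(\frac{f_k}{f_i}\Big)\Big].$$
The first sum is at least $\sqrt2$. We may assume $2J\le3$. The links of $\mathcal H$ with $f_i<n^{-1/4}$ then have total weight at most $3n^{-1/4}$.

Since $\sum_{k\in\mathcal L}f_k<1$, at least $n-\sqrt n$ links of $\mathcal L$ have $f_k\le n^{-1/2}$. For each of them, the bracket is at least
$$w/f_k+(1-4n^{-1/4})f_k\ge(\sqrt2-o(1))/n .$$
Hence $2J\ge2\sqrt2-o(1)$, uniformly in the laws and rates. ∎

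## IV. Numerical Results

The values in this section are evaluations of the formulas above. We first revisit the two-link examples of [1], where $\lambda_k=w_k=1$, $\delta=0$, and holding times are exponential with rates $H_k$. The middle two columns are those reported in [1].

| Network | Optimized exponential timers | Round Robin | Constant timers |
|---|---|---|---|
| $H=(1,5)$, $R_{UB}=14.8$ | 4.44 | not reported | 4.01 |
| $H=(1,1)$, no cap | 6 | 5 | 5 |
| $H=(0.1,10)$, no cap | 20.5 | 22.3 | at most 19.51 |

The first row uses (5) with $\mathbf R=(14.8/3,\,14.8)$, and the second uses (5) with $R_1=R_2\to\infty$. The third uses the bound $\Phi$ at $\mathbf f=(0.058,\,4.2)$. The advantage of Round Robin observed in [1] disappears once the back-off law is optimized.

Next, take $N$ identical links with $H_k=1$, $\delta=0$ and a common rate $R\to\infty$. By (3), $\overline\Delta_i-\alpha_i$ equals $N$ for exponential timers, $2N/3+O(1)$ for timers uniform on $[0,2/R]$, and $(N+1)/2$ for constant timers. A uniform contention window and an exponential timer of the same mean therefore give the same throughput but different ages.

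## V. Conclusion

We have obtained the exact average age of idealized CSMA for back-off and transmission laws of finite variance, and shown that constant timers are the best i.i.d. timers for every link. With negligible overhead and exponential transmission times, they come within a factor $3/2$ of every non-interrupting, arrival-blind scheduler. We do not claim that $3/2$ is tight. For general laws without replacement during transmission, the worst-case ratio lies between $\sqrt2$ and $\sqrt3$. Its exact value and the effect of mini-slot collisions remain open.

## Appendix A: Proof of Lemma 1

*Closing the schedule.* Follow the scheduler until time $\tau$ and let the ongoing transmission finish. Then serve each link once, without pauses, and stop at time $\tau+D$. Let $n_k$ be the number of transmissions of link $k$, and let $S_{\max}$ be the longest holding time used.

The number $n_k$ exceeds the renewal count of $(S_{k,j})_j$ on $[0,\tau]$ by at most 2, so $En_k=O(\tau)$. Holding times are not anticipated, so Wald's identity gives
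$$E\sum_{j\le n_k}g(S_{k,j})=En_k\,Eg(S_k)\quad\text{for all measurable }g\ge0.\tag{9}$$
For every $c\ge0$, we have $ES_{\max}^2\le c+\sum_kEn_k\,E(S_k^2-c)^+$. Hence $ES_{\max}^2=o(\tau)$. Since $D\le(N+1)S_{\max}$, also $ED^2=o(\tau)$.

Let $\tau\to\infty$ along a sequence that attains $\mathcal A$ and on which $\frac2\tau\int_0^\tau EB_i\to A_i$ and $En_k/\tau\to\nu_k$ for all links. By (9), $\sum_k\nu_km_k\le1$.

As $\theta_i$ is nondecreasing, $B_i(\tau)^2\le2\int_0^\tau B_i$, so $EB_i(\tau)^2=O(\tau)$. By Cauchy–Schwarz, $\int_\tau^{\tau+D}B_i\le B_i(\tau)D+D^2/2$ has mean $o(\tau)$. If $\tau_i\ge\tau$ is the last delivery of link $i$, we conclude that
$$2E\int_0^{\tau_i}B_i\le A_i\tau+o(\tau).\tag{10}$$
We will also use that $x\mapsto((x-u)^+)^2$ is superadditive on $[0,\infty)$ for $u\ge0$.

*Part (a).* Let $Z_j$ be the time from delivery $j-1$ of link $i$ (time $0$ if $j=1$) to its $j$th start. Then $2\int_0^{\tau_i}B_i=\sum_{j\le n_i}(Z_j+S_{i,j})^2$. The mean of this sum is $E\sum_j(Z_j+m_i)^2+\sigma_i^2En_i$. Also, $E\sum_j(Z_j+m_i)=E\tau_i\ge\tau$. Since $u\le T+m_i$,
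$$(Z_j+m_i)^2\ge2u(Z_j+m_i)-u^2+((Z_j-T)^+)^2 .$$
These intervals contain all transmissions of the other links, except at most $N$ in the closing round. Summing over $j$ and using superadditivity, (9) and (10) proves (a).

*Part (b).* Let $L_j$ be the time from start $j-1$ of link $i$ (time $0$ if $j=1$) to start $j$. With $S_{i,0}=0$,
$$2\int_0^{\tau_i}B_i=\sum_j\big[(L_j+S_{i,j})^2-S_{i,j-1}^2\big]\ge\sum_j(L_j^2+2L_jS_{i,j}).$$
The length $L_j$ is known at start $j$, and $\sum_jL_j\ge\tau$. Hence
$$E\sum_jL_j^2\le(A_i-2m_i)\tau+o(\tau).\tag{11}$$
Now $L_j^2\ge2uL_j-u^2+((L_j-u)^+)^2$. These intervals contain all transmissions except at most $N$ in the closing round, so (b) follows as before.

*Part (c).* For $t<\tau$, let $F_i(t)$ be the time until the next start of link $i$. Let $F_0(t)$ be the remaining time of the ongoing transmission, or zero if there is none. Then $2\int_0^\tau F_i\le\sum_jL_j^2$. By (9) and the bound on $S_{\max}$, we also have $2E\int_0^\tau F_0\ge Q\tau-o(\tau)$.

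Let $\pi_{ki}(t)$ be the probability that the next start of $k$ precedes that of $i$. This event is decided by the time $k$ starts, so
$$EF_i(t)\ge EF_0(t)+\sum_{k\in I\setminus\{i\}}m_k\pi_{ki}(t).$$
Multiply by $2m_i$, sum over $i\in I$, and use $\pi_{ki}+\pi_{ik}=1$. Integrating over $t$ and applying (11) gives
$$\sum_{i\in I}m_i(A_i-2m_i)\ge Q\sum_{i\in I}m_i+\Big(\sum_{i\in I}m_i\Big)^2-\sum_{i\in I}m_i^2,$$
which is (c). ∎

## Appendix B: Proof of (8) in Cases 1 and 2

We may assume $\mathcal A<\infty$ and use Lemma 1. For $\gamma\in[0,1]$ and $u\ge0$,
$$\Gamma_k(u)\ge(1-\gamma^2)s_k-2(1-\gamma)m_ku.\tag{12}$$
Indeed, $(1-\gamma^2)x^2-2(1-\gamma)xu$ equals $(x-u)^2-(\gamma x-u)^2$, and it is nonpositive for $0\le x\le u$.

Put $\beta=2(r-1)\ge1$ and $M_k=s_k/m_k$. In both cases,
$$M_k\le2\beta m_k,\qquad r\,\Gamma_k(u)\ge m_k(M_k-\beta u)^+.\tag{13}$$
The first inequality holds because $s_k\le2m_k^2$. In case 1, the second follows from $\Gamma_k(u)=2m_k^2e^{-u/m_k}$ and $3e^{-y}\ge e^{1-y}\ge2-y$. In case 2, it follows from (12) with $\gamma=1/r$, since $r^2-1=r$.

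*Step 1: a feasible point.* We claim that there are $T_k>0$ and $c\ge0$ such that, with $\rho_k=m_k/T_k$,
$$w_kT_k^2=m_kp_k,\qquad p_k=c+\frac1r\sum_iw_i(M_k-\beta T_i)^+,\tag{14}$$
$$\sum_k\rho_k\le1,\qquad c\Big(1-\sum_k\rho_k\Big)=0.$$

Given $\mathbf T\ge0$, put $G_k=\frac1r\sum_iw_i(M_k-\beta T_i)^+\in[0,WM_k]$. Let $c\ge0$ be the least number with $\sum_k\sqrt{w_km_k/(c+G_k)}\le1$. It is bounded, and it is 1-Lipschitz in $\mathbf G$ for the maximum norm. The map $\mathbf T\mapsto\big(\sqrt{m_k(c+G_k)/w_k}\big)_k$ is therefore continuous and sends a large cube into itself. A fixed point, which exists by Brouwer's theorem, has all the claimed properties.

In particular, $T_k>m_k$, and $f_k=1/T_k$ is feasible in (6). Write
$$P=\sum_iw_iT_i,\qquad G=\sum_{i,k}w_i\rho_k(M_k-\beta T_i)^+ .$$
By (14), $w_iT_i=\rho_ip_i$, and so $P=c+G/r$.

*Step 2: a lower bound on $\mathcal A$.* Let $d_i=\sigma_i^2-m_i(M_i-\beta T_i)^+$. Since $m_iM_i=\sigma_i^2+m_i^2$ and $\beta T_i\ge m_i$, we have $0\le d_i\le\beta m_iT_i$. We claim that
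$$rA_i\ge2\delta m_i+\frac{d_i}{T_i}+2rT_i-r\nu_iT_i^2+\sum_k\nu_km_k(M_k-\beta T_i)^+.\tag{15}$$

For $\delta=1$, use Lemma 1(b) with $u=T_i$, then (13) and $2rm_i=2m_i+\beta m_i\ge2m_i+d_i/T_i$.

For $\delta=0$, use Lemma 1(a) with $T=T_i$ and $u=T_i+d_i/(2rT_i)\le T_i+m_i$. Since $d_i\le\beta T_i^2$,
$$u^2\le T_i^2+d_i\Big(\frac1r+\frac\beta{4r^2}\Big)\le T_i^2+d_i .$$
Thus $\sigma_i^2-u^2\ge-T_i^2+m_i(M_i-\beta T_i)^+$. This supplies the term $k=i$ of (15), and (13) supplies the others.

Multiply (15) by $w_i$ and sum. By (14), the terms containing $\nu$ add up to $-rc\sum_k\nu_km_k\ge-rc$. As $2rP-rc=rP+G$,
$$r\mathcal A\ge2\delta\sum_iw_im_i+\sum_i\frac{w_id_i}{T_i}+rP+G.\tag{16}$$

*Step 3: comparison, pair by pair.* At $f_k=1/T_k$,
$$\Phi(\mathbf f)=P+\sum_i\frac{w_i\sigma_i^2}{T_i}+\sum_{i\ne k}w_i\rho_kM_k .$$
The terms $i=k$ of $G$, together with the terms in $d_i$, sum to $\sum_iw_i\sigma_i^2/T_i$. Set
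$$x_{ik}=\min\Big(1,\frac{M_k}{\beta T_i}\Big),\qquad b_i=\frac1{2(1-\rho_i)} .$$
Subtracting (16) and using $\sum_{k\ne i}\rho_k\le1-\rho_i$, we get
$$\begin{aligned}\Phi(\mathbf f)+2\delta\sum_iw_im_i-r\mathcal A&\le\beta\Big[\sum_{i\ne k}\rho_i\rho_kp_ix_{ik}-\frac12\sum_i\rho_ip_i\Big]\\&\le\beta\sum_{i\ne k}\rho_i\rho_k\,p_i(x_{ik}-b_i).\end{aligned}$$
It remains to show that $p_i(x_{ik}-b_i)+p_k(x_{ki}-b_k)\le0$ for each pair.

Assume $M_i\le M_k$, so that $p_i\le p_k$ by (14). Since $\rho(1-2\rho)^2\ge0$, every link satisfies $b_j\ge\frac12+2\rho_j^2\ge2\rho_j$. By (13),
$$x_{ki}\le\frac{M_k}{\beta T_k}\le2\rho_k\le b_k .$$
The expression for the pair is therefore at most $p_i(x_{ik}+x_{ki}-b_i-b_k)$. Finally, $x_{ik},x_{ki}\in[0,1]$, and (13) gives
$$x_{ik}+x_{ki}\le1+x_{ik}x_{ki}\le1+4\rho_i\rho_k\le1+2\rho_i^2+2\rho_k^2\le b_i+b_k .$$
As $\Phi(\mathbf f^*)\le\Phi(\mathbf f)$, inequality (8) follows. ∎

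## Appendix C: Proof of (8) in Case 3

Assume $\mathcal A<\infty$, take $\nu_k$ and $A_i$ from Lemma 1, and choose the time unit so that $Q=1$. Put $\rho_k=\nu_km_k$, $q_k=\nu_ks_k$ and $y_i=A_i-m_i$. Then $\sum_k\rho_k\le1$ and $\sum_kq_k=1$. Lemma 1(c) with $I=\{i\}$ gives $y_i-m_i\ge1$.

Let $\epsilon=2/\sqrt3-1<4/25$, and define
$$z_i=\frac1{\nu_i(y_i-\frac35-\epsilon m_i)},\qquad f_i=\frac{\nu_iz_i}{\sqrt3}.$$
We will prove that
$$\sum_k\rho_kz_k\le\sqrt3,\qquad\sum_kq_kz_k\le\frac95.\tag{17}$$
The first inequality makes $\mathbf f$ feasible in (6). The second gives, for each $i$,
$$\frac1{f_i}+2m_i+\sum_kf_ks_k\le\sqrt3\Big(A_i-\frac35\Big)+\frac9{5\sqrt3}=\sqrt3A_i .$$
Summing with the weights $w_i$ then proves (8).

*Step 1: the load.* Let $\psi(y)=\frac1{y-3/5}-\frac1y$. This function is positive, decreasing and convex on $[1,\infty)$. By (7),
$$\nu_i(z_i-1)\le\frac1{y_i-\frac35-\epsilon m_i}-\frac1{y_i-m_i}\le\psi(y_i).$$
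The last inequality is equivalent to $\epsilon y_i(y_i-m_i)\le(y_i-\frac35)(y_i-\frac35-\epsilon m_i)$. It holds because the two factors on the right are at least $\frac25y_i$ and $\frac25(y_i-m_i)$.

Number the links so that $y_1\le\dots\le y_N$, and let $\hat y_i=1+2\sum_{k<i}m_k+m_i$. Lemma 1(c) says that $\sum_{i\le j}m_i(y_i-\hat y_i)\ge0$ for all $j$. The numbers $-\psi'(y_i)$ are positive and nonincreasing. Convexity and summation by parts thus give
$$\sum_im_i\big(\psi(y_i)-\psi(\hat y_i)\big)\le\sum_im_i\psi'(y_i)(y_i-\hat y_i)\le0 .$$
The intervals $[\hat y_i-m_i,\hat y_i+m_i]$ are consecutive and start at 1. Applying Jensen's inequality on each of them,
$$\sum_i\rho_i(z_i-1)^+\le\sum_im_i\psi(\hat y_i)\le\frac12\int_1^\infty\psi=\frac12\ln\frac52<0.46.\tag{18}$$
This proves the first inequality in (17).

*Step 2: the second moments.* Let $\zeta=\max_kz_k$, attained at link $i$. If $\zeta\le9/5$, we are done. Otherwise, put
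$$e_k=\frac{(z_k-1)^+}{\zeta-1}\in[0,1],\qquad x=\sum_k\rho_ke_k,\qquad q=\sum_kq_ke_k .$$
By (18), $(\zeta-1)x\le0.46$, so $x\le0.575$. Define
$$\gamma=\frac1{\sqrt\zeta\,(1-0.4x)},\qquad\gamma_k=\gamma(1-0.4e_k).$$
Since $0.77\sqrt{1.8}>1$, we have $0<\gamma_k\le\gamma<1$. Also,
$$\sum_k\rho_k(1-\gamma_k)\le1-\gamma+0.4\gamma x=1-\zeta^{-1/2}.$$
Apply Lemma 1(b) to link $i$ with $u=1/(\nu_i\sqrt\zeta)$, and bound each $\Gamma_k$ by (12) with $\gamma_k$. This gives
$$A_i-2m_i\ge\frac1{\nu_i\zeta}+1-\sum_k\gamma_k^2q_k .$$
On the other hand, the definition of $z_i$ gives $A_i-2m_i\le\frac1{\nu_i\zeta}+\frac35$. Hence $\sum_k\gamma_k^2q_k\ge0.4$. Since $(1-0.4e_k)^2\le1-0.64e_k$, it follows that
$$1-0.64q\ge0.4\zeta(1-0.4x)^2\ge0.4\zeta(1-0.8x).$$
Multiplying by $\zeta-1$ and using $(\zeta-1)x\le0.46$,
$$0.64(\zeta-1)q\le-0.4\zeta^2+1.5472\,\zeta-1\le\frac{1.5472^2}{1.6}-1<\frac12 .$$
Therefore $\sum_kq_kz_k\le1+(\zeta-1)q<9/5$, which proves (17). ∎
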